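\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\scO}{\mathcal{O}}
\newcommand{\Hyp}{\mathcal{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\scU}{\mathcal{U}}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cosl}{cosl}
\DeclareMathOperator{\sldim}{sl}
\DeclareMathOperator{\diam}{diam}

\title{On the Necessity of Margins \\ for Cluster Recovery with Oracle Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A margin between clusters makes it possible to recover a clustering of $n$ points exactly with $\scO(\log n)$ oracle queries. We study the converse. If the $k$-clusterings realized by a concept class over an arbitrary domain can be recovered with $o(n)$ queries, must they have a margin under some feature map? For every $k$ we prove that they have a weak one: a single map into dimension $2^{\scO(\sqrt{\log n})}$ gives all of them SVM margin $2^{-\scO(\sqrt{\log n})}$. For $k=2$ they have arbitrarily large convex hull margin in a dimension independent of $n$, so margin and recoverability are equivalent. For every $k\ge4$ this equivalence fails. We construct recoverable classes that have no fixed convex hull margin in any fixed dimension, and that need dimension $\Omega((\log n/\log\log n)^{\lfloor k/2\rfloor-1})$ just to become linearly separable. Finally, we give a recovery algorithm for any number of clusters that uses no geometry and pays for the coslicing dimension only additively, together with nearly matching lower bounds.
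\end{abstract}

\section{Introduction}
In exact cluster recovery, a learner sees a set $X$ of $n$ points and must identify a hidden partition of $X$ into $k$ clusters by asking an oracle for the labels of few points. The problem was posed by \citet{AKB16} for same-cluster queries, which are interchangeable with label queries up to a factor of $k$. Without assumptions one has to query every point, and the aim is to understand when $\scO(\log n)$ queries are enough.

The most successful assumption has been a margin. \citet{AKB16} treated clusters separated by balls, and \citet{BCLP20} clusters separated by ellipsoids. \citet{BCLP21} then introduced the \emph{convex hull margin}, which lets each cluster have any convex shape and its own unknown seminorm. They proved that a fixed margin in a fixed dimension yields $\scO(\log n)$ queries.

The latter work also contains a second route to the same bound, with no geometry in it. When the clusters are realized by a concept class $\Hyp$, recovery takes $\scO(\log n)$ queries if the \emph{coslicing dimension} of $\Hyp$ is finite, and $\Omega(n)$ queries otherwise. In the first case we call $\Hyp$ \emph{recoverable}. For well-behaved classes in $\R^m$ that are closed under affine maps, they show that $\Omega(n)$ queries are needed unless a margin is imposed. This suggests that the two routes may be the same. Since the coordinates in which the data are presented should not matter, we ask: does every recoverable class have a margin under a suitable feature map? The map may depend on $X$ and $\Hyp$, but not on the hidden clustering.

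The answer depends on how strong a margin one asks for, and on the number of clusters. We prove the following results.
\begin{enumerate}[itemsep=2pt,leftmargin=14pt]
\item Recoverability always implies a margin. For every $k$ and every recoverable class, one feature map into dimension $2^{\scO(\sqrt{\log n})}$ gives all the realized clusterings SVM margin $2^{-\scO(\sqrt{\log n})}$ (Theorem~\ref{thm:all}). This follows from a structure theorem: the table of labels can be covered by monochromatic rectangles that meet each row and each column only $n^{o(1)}$ times (Theorem~\ref{thm:cover}). As an application, no bounded number of extra labels makes halfplanes recoverable (Corollary~\ref{cor:half}).
\item For two clusters, the convex hull margin is an exact characterization. A class is recoverable if and only if its $2$-clusterings can be given a fixed convex hull margin in a fixed dimension (Theorem~\ref{thm:two}).
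\item For four or more clusters it is not. There are classes with coslicing dimension at most $3k$ for which no fixed margin and dimension work, and for which linear separability requires dimension $\Omega((\log n/\log\log n)^{\lfloor k/2\rfloor-1})$ (Theorem~\ref{thm:four}).
\item Since margins do not account for all recoverable classes, we also improve the route without geometry. If there are $N$ candidate clusterings and the coslicing dimension is $c$, then $\scO\big(\frac{k}{\log k}\log N+k^2c\log k\log 2c\big)$ queries suffice in expectation. For general families of clusterings the first term is optimal, and the second is optimal up to its logarithmic factors (Theorem~\ref{thm:alg}).
\end{enumerate}
Two gaps remain. We do not know whether the exact characterization holds for $k=3$, nor whether the bounds of Theorem~\ref{thm:all} can be made polylogarithmic. We make no claims about running time.

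\paragraph{Additional related work.}
Further algorithms under the convex hull margin are given by \citet{BCLPT22,BCLP24}. In passive learning, it is known that learnability does not imply a good linear representation \citep{BES02,AMY16}; see also \citet{ALMW26}.

The closest earlier results concern two labels, where finite coslicing dimension amounts to finite star number \citep{HY15} of the realized labelings. \citet{Atm17} proved that a bipartite graph with no large induced matching or co-matching splits into boundedly many chain graphs. \citet{BHHLT26} deduced a doubly exponential bound on its sign-rank. The qualitative part of Theorem~\ref{thm:two} can also be deduced from Atminas's theorem. Our proof is a variant of his induction that gives a singly exponential dimension. Theorem~\ref{thm:four} shows that neither of these two results extends to four labels, and Theorem~\ref{thm:cover} is a substitute that holds for any number of labels.

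General query bounds for exact learning multiply a combinatorial dimension by a logarithmic factor \citep{Heg95,HY15}. For two labels, \citet{ZRL26} recently showed that $\log_2N$ queries plus a constant depending on the star number suffice. Theorem~\ref{thm:alg} shows that with $k$ labels the coefficient of $\log N$ must grow with $k$, and determines its order.

\section{Preliminaries and notation}
Let $\Hyp$ be a concept class over an arbitrary domain, with $\emptyset\in\Hyp$. Let $X$ be a set of $n\ge2$ points of the domain, and let $k\ge2$. We write a $k$-clustering as a map $h:X\to[k]$, whose clusters $h^{-1}(i)$ may be empty. It is \emph{realized} by $\Hyp$ if each cluster is the intersection of $X$ with a concept. A query on $x$ returns its label in the latent clustering. A \emph{feature map} is an injection $\psi:X\to\R^m$, and it carries every clustering of $X$ to a clustering of $\psi(X)$.

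\begin{definition}[Margins]
A clustering of a finite set $X\subset\R^m$ has \emph{convex hull margin} $\gamma$ if for each cluster $C$ some pseudometric $d$ induced by a seminorm satisfies $d(X\setminus C,\conv C)>\gamma\diam_d(C)$. It has \emph{SVM margin} $\gamma$ if for each cluster $C$ the Euclidean metric satisfies $d(\conv(X\setminus C),\conv C)>\gamma\diam_d(X)$. Distances to the empty set are infinite.
\end{definition}
SVM margin $\gamma$ implies convex hull margin $\gamma$. A clustering with positive SVM margin is called \emph{linearly separable}.

\begin{definition}[\citealp{BCLP21}]
A set $Y$ is \emph{cosliced} by $\Hyp$ if, for every $x\in Y$, both $\{x\}$ and $Y\setminus\{x\}$ are intersections of $Y$ with concepts. The coslicing dimension $\cosl(\Hyp)$ is the supremum of the sizes of the finite cosliced sets.
\end{definition}

We use two results of \citet{BCLP21}. First, for fixed $k,m$ and $\gamma>0$, clusterings in $\R^m$ with convex hull margin $\gamma$ can be recovered exactly using $\scO(\log n)$ queries with high probability. Second, clusterings realized by $\Hyp$ can be recovered using $\scO(\cosl(\Hyp)\,k\log k\log n)$ queries with high probability, while $\Omega(n)$ are needed in expectation if $\cosl(\Hyp)=\infty$. Thus ``recoverable'' means $\cosl(\Hyp)<\infty$.

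Our proofs view a family $\F\subseteq[k]^X$ as a table whose \emph{entry} $(x,h)$ has label $h(x)$. A \emph{rectangle} is a set $U\times V$ with $U\subseteq X$ and $V\subseteq\F$. It is \emph{monochromatic} if all its entries have the same label. The next definition applies the slicing dimension of \citet{Kiv95} to each label.

\begin{definition}
A set $Y\subseteq X$ is \emph{$i$-sliced} by $V$ if every $x\in Y$ has a \emph{witness} $h\in V$ that gives label $i$ to all of $Y\setminus\{x\}$ but not to $x$. Let $\sldim_i(U,V)$ be the largest size of a subset of $U$ that is $i$-sliced by $V$. The \emph{rank} of $U\times V$ is $\sum_i\sldim_i(U,V)$. The \emph{slicing dimension} of $\F$ is $\max_i\sldim_i(X,\F)$.
\end{definition}
These quantities do not increase when $U$ or $V$ shrinks, and a nonempty rectangle has rank at least $1$. Part (i) of the next lemma is from \citet{BCLP21}, and the observation in part (ii) is used by \citet{Atm17} for two labels.

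\begin{lemma}\label{lem:basic}
\begin{enumerate}[label=(\roman*),nosep]
\item The $k$-clusterings of $X$ realized by $\Hyp$ form a family of slicing dimension at most $\cosl(\Hyp)$.
\item If $p\in U$, $g\in V$ and $g(p)\ne i$, then $\{x\in U:g(x)=i\}\times\{h\in V:h(p)=i\}$ has smaller rank than $U\times V$.
\item Let $\F$ have slicing dimension at most $c$, let $h\in\F$ and let $S\subseteq X$. Call $x\in S$ \emph{essential} if some $g\in\F$ differs from $h$ at $x$ and nowhere else on $S$. At most $kc$ points are essential. Moreover, $|\F|\le(n+1)^{kc}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) If $h$ is a witness for $x$ in an $i$-sliced set $Y$, then its clusters with labels $i$ and $h(x)$ meet $Y$ in $Y\setminus\{x\}$ and $\{x\}$.

(ii) An $i$-sliced set of the smaller rectangle remains $i$-sliced by $V$ after we add $p$, with witness $g$. So $\sldim_i$ drops.

(iii) The essential points to which $h$ gives label $i$ form an $i$-sliced set. If $S$ is a minimal set whose labels identify $h$ in $\F$, then all its points are essential. Hence $h$ is specified by $k$ sets of at most $c$ points.
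\end{proof}

\section{Recoverability implies a margin}
In this section we show that every recoverable class has a margin, whatever the number of clusters.

\begin{theorem}\label{thm:all}
Fix $k$ and $c$, and let $\cosl(\Hyp)\le c$. Every $n$-point set $X$ has a feature map into dimension $2^{\scO(\sqrt{\log n})}$ under which all the $k$-clusterings of $X$ realized by $\Hyp$ have SVM margin $2^{-\scO(\sqrt{\log n})}$. The hidden constants depend only on $k$ and $c$.
\end{theorem}

The theorem cannot be proved one cluster at a time. The lines of a finite projective plane slice no set of more than three points, yet they need dimension $n^{\Omega(1)}$ to be linearly separated \citep{AMY16}. The proof must use the fact that the complement of each cluster is a union of $k-1$ other clusters. Some loss in the SVM margin is also unavoidable, since even thresholds only admit margin $\scO(1/\log n)$ \citep{FSSS03}.

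\subsection{Covering the table with monochromatic rectangles}
We say that a collection of rectangles has \emph{load} $T$ if each point and each clustering takes part in at most $T$ of them.

\begin{theorem}\label{thm:cover}
Fix $k$ and $c$. If $\F\subseteq[k]^X$ has slicing dimension at most $c$, then $X\times\F$ can be covered by monochromatic rectangles with load $2^{\scO(\sqrt{\log n})}$.
\end{theorem}

Theorem~\ref{thm:all} follows by using the rectangles as features. To build the cover, we repeatedly look for \emph{independent} monochromatic rectangles that contain many uncovered entries. Here independent means that no two share a point or a clustering; unions of such rectangles are the blocky matrices of \citet{HHH23}. The main step is the following dichotomy.

\begin{lemma}\label{lem:dich}
Let $\F$ have slicing dimension at most $c$. For an integer $K\ge2$ put
\[
\ve=\frac1{4k(2K)^k},\qquad \beta=\frac{\ve}{4k},\qquad \zeta=\frac{\beta^4}{49c}.
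\]
Let $Z$ be a nonempty set of entries of $U\times V$, all with the same label. Then one of the following holds.
\begin{enumerate}[label=(\alph*),nosep]
\item Some subrectangle containing at least $\zeta|Z|$ entries of $Z$ is monochromatic or has smaller rank.
\item There are independent subrectangles that contain at most $|Z|/K$ entries of $Z$ each, and at least $|Z|/2k$ in total.
\end{enumerate}
\end{lemma}
\begin{proof}[Sketch of the proof]
For entries $e=(x_e,h_e)$ and $f=(x_f,h_f)$ of $Z$, give the ordered pair $(e,f)$ the label $h_e(x_f)$. If (a) fails, then by Lemma~\ref{lem:basic}(ii) each label defines an almost transitive relation on $Z$. For each label $i$, sort the points by how often they receive $i$, and cut the list into groups. An entry $(x,h)$ now has two positions: the group of $x$, and the first group in which $h$ often uses label $i$. By near-transitivity, the second position is rarely smaller than the first. It is also rarely larger for all $i$ at once, since $h$ must use some label on the points that share all their groups with $x$. So for some $i$ the two positions often agree, which gives (b). Appendix~\ref{app:dich} has the full proof.
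\end{proof}

The loss in case (b) does not depend on $K$. The loss in case (a) is polynomial in $K$, but it occurs at most $kc$ times. Taking $\log K\approx\sqrt{\log n}$ balances the two; see Appendix~\ref{app:cover}.

\subsection{Extra labels do not make halfplanes recoverable}
Intervals on a line need $\Omega(n)$ queries when the labels are ``inside'' and ``outside''. They need only $\scO(\log n)$ once ``outside'' is split into ``left'' and ``right''. Theorem~\ref{thm:cover} shows that nothing of this kind works for halfplanes.

\begin{corollary}\label{cor:half}
Fix $k$, and let $\Hyp$ be a concept class over $\R^2$. Suppose that every bipartition of a finite set by a halfplane is refined by a $k$-clustering realized by $\Hyp$. Then $\Hyp$ is not recoverable.
\end{corollary}
\begin{proof}
Take $n$ points and $n$ lines with $\Omega(n^{4/3})$ incidences, as in the standard grid example. For each line $\lambda$, let $h_\lambda,h'_\lambda$ refine the bipartitions given by its two closed halfplanes. If $\Hyp$ is recoverable, there is a monochromatic cover with load $T=n^{o(1)}$. Assign to each incidence $(x,\lambda)$ two rectangles $U\times V\ni(x,h_\lambda)$ and $U'\times V'\ni(x,h'_\lambda)$ of the cover. Then $x\in U\cap U'\subseteq\lambda$. So the pair of rectangles determines $x$ if $|U\cap U'|=1$, and determines $\lambda$ otherwise. Each line has at most $T^2$ incidences of the first kind, and each point at most $T^2$ of the second. This gives at most $2nT^2$ incidences, a contradiction.
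\end{proof}

\section{Two clusters: an exact characterization}
The margin of Theorem~\ref{thm:all} is too weak to give back an $\scO(\log n)$ query bound. In this section we show that for $k=2$ one can get a margin that does.

\begin{theorem}\label{thm:two}
For every concept class $\Hyp$ the following are equivalent.
\begin{enumerate}[label=(\roman*),nosep]
\item $\Hyp$ is recoverable.
\item For some $m$ and some $\gamma>0$, every finite $X$ has a feature map into $\R^m$ under which all the $2$-clusterings realized by $\Hyp$ have convex hull margin $\gamma$.
\end{enumerate}
If $\cosl(\Hyp)=c<\infty$, then (ii) holds for every $\gamma>0$ with $m=4^{2c}(2c)!$.
\end{theorem}
\begin{proof}[Sketch of the proof]
We find $m$ linear orders on $X$ such that every cluster is an intersection of initial segments. Call two points incomparable if they receive both label patterns $(1,2)$ and $(2,1)$. On the points incomparable with a given point, the table splits into few rectangles of smaller rank. Moreover, $X$ splits into four increasing sequences of such sets and singletons, and along each sequence the orders given by induction can be concatenated. Finally, we space the points geometrically along each order and let each cluster rescale the coordinates. See Appendix~\ref{app:two}.
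\end{proof}

\textbf{Remark.} It is essential that each cluster can choose its own seminorm. With SVM margin in place of convex hull margin, (ii) fails already for thresholds.

\section{Four clusters: the characterization fails}
In this section we construct recoverable classes that no feature map turns into margin instances of fixed dimension.

\begin{theorem}\label{thm:four}
For every fixed $k\ge4$ there is a class $\Hyp$ with $\cosl(\Hyp)\le3k$, and there are arbitrarily large $n$-point sets $X$, such that every feature map $\psi:X\to\R^m$ satisfies the following.
\begin{enumerate}[label=(\roman*),nosep]
\item If all the $k$-clusterings realized by $\Hyp$ are linearly separable under $\psi$, then $m=\Omega\big((\log n/\log\log n)^{\lfloor k/2\rfloor-1}\big)$.
\item If they all have a fixed convex hull margin $\gamma>0$ under $\psi$, then $m=\Omega(\log\log n)$.
\end{enumerate}
\end{theorem}
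\begin{proof}[Sketch of the proof]
Let $d=\lfloor k/2\rfloor$. There are $n$ points and at most $n$ boxes in $\R^d$ such that each point lies in many boxes, while two boxes share at most one point. The complement of a box splits into $2d$ boxes, which form the clusters. Each point inside the box may then be given to either of two clusters, arbitrarily, and the coslicing dimension stays bounded. These choices are too numerous for a space of small dimension. Part (ii) follows since a convex hull margin yields a separating polynomial of low degree. See Appendix~\ref{app:four}.
\end{proof}

\textbf{Remark.} Such configurations of points and boxes go back to \citet{Cha90}; see also \citet{BCSTT21}. We build ours from the nets of \citet{Fau82}. The counting method is that of \citet{AFR85}, and it was applied to arbitrary signings of point--line incidences by \citet{HHPTZ22}.

\section{Cluster recovery without geometry}
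In this section we return to algorithms for arbitrary families. In the bound $\scO(c\,k\log k\log n)$ recalled above, the coslicing dimension $c$ multiplies $\log n$. We show that it only has to be paid once.

\begin{theorem}\label{thm:alg}
Let $\F$ be a family of $N$ clusterings with $k$ labels and slicing dimension at most $c$. Some randomized algorithm always outputs the latent clustering $h\in\F$, and for every $h$ its expected number of queries is
\[
\scO\Big(\frac{k}{\log k}\log N+k^2c\log k\log 2c\Big).
\]
For all $k\ge3$ and $c\ge2$, algorithms that never err need $\Omega(\frac k{\log k}\log N)$ expected queries on some arbitrarily large families of slicing dimension at most $2$. They need $\Omega(k^2c)$ expected queries on some family of slicing dimension at most $c$ with $N\le(kc)^k$.
\end{theorem}
If $\F$ is realized by a class of VC-dimension $v$, then $\log N=\scO(kv\log n)$, and $v$ can be arbitrarily smaller than $c$.

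\begin{proof}[Sketch of the proof]
Fix a prior on $\F$. While some label is uncertain we query it, and gain $\Omega(\frac{\log k}{k})$ bits. Otherwise each point has a very likely label, and we split $X$ accordingly. Consider the part with likely label $i$, and query a random sample. If large $i$-sliced sets survived in several independent runs, they would combine into an $i$-sliced set that is too large. This requires the sample to be distributed like the sets that survive it, which we arrange by a fixed point argument. So a potential built from the numbers $\sldim_i$ halves in expectation, and only $\scO(k\log2c)$ samples are needed. The lower bounds come from trees with labeled edges. See Appendix~\ref{app:alg}.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Alon et~al.(1985)]{AFR85} N.~Alon, P.~Frankl, and V.~R\"odl. Geometrical realization of set systems and probabilistic communication complexity. \emph{FOCS}, 1985.
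\bibitem[Alon et~al.(2016)]{AMY16} N.~Alon, S.~Moran, and A.~Yehudayoff. Sign rank versus VC dimension. \emph{COLT}, 2016.
\bibitem[Ashlagi et~al.(2026)]{ALMW26} Y.~Ashlagi, R.~Livni, S.~Moran, and T.~Waknine. Margin in abstract spaces. arXiv:2603.07221.
\bibitem[Ashtiani et~al.(2016)]{AKB16} H.~Ashtiani, S.~Kushagra, and S.~Ben-David. Clustering with same-cluster queries. \emph{NeurIPS}, 2016.
\bibitem[Atminas(2017)]{Atm17} A.~Atminas. Classes of graphs without star forests and related graphs. arXiv:1711.01483.
\bibitem[Barvinok(2003)]{Bar03} A.~Barvinok. Approximating a norm by a polynomial. \emph{Geometric Aspects of Functional Analysis}, 2003.
\bibitem[Basit et~al.(2021)]{BCSTT21} A.~Basit, A.~Chernikov, S.~Starchenko, T.~Tao, and C.-M. Tran. Zarankiewicz's problem for semilinear hypergraphs. \emph{Forum of Mathematics, Sigma}, 9, 2021.
\bibitem[Ben-David et~al.(2002)]{BES02} S.~Ben-David, N.~Eiron, and H.~U. Simon. Limitations of learning via embeddings in Euclidean half spaces. \emph{JMLR}, 3, 2002.
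\bibitem[Blondal et~al.(2026)]{BHHLT26} A.~Blondal, H.~Hatami, P.~Hatami, C.~Lalov, and S.~Tretiak. Sign-rank, index, and list replicability: connections and separations. arXiv:2606.18236.
\bibitem[Bressan et~al.(2020)]{BCLP20} M.~Bressan, N.~Cesa-Bianchi, S.~Lattanzi, and A.~Paudice. Exact recovery of mangled clusters with same-cluster queries. \emph{NeurIPS}, 2020.
\bibitem[Bressan et~al.(2021)]{BCLP21} M.~Bressan, N.~Cesa-Bianchi, S.~Lattanzi, and A.~Paudice. On margin-based cluster recovery with oracle queries. \emph{NeurIPS}, 2021.
\bibitem[Bressan et~al.(2022)]{BCLPT22} M.~Bressan, N.~Cesa-Bianchi, S.~Lattanzi, A.~Paudice, and M.~Thiessen. Active learning of classifiers with label and seed queries. \emph{NeurIPS}, 2022.
\bibitem[Bressan et~al.(2024)]{BCLP24} M.~Bressan, N.~Cesa-Bianchi, S.~Lattanzi, and A.~Paudice. Margin-based active learning of classifiers. \emph{JMLR}, 25(127), 2024.
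\bibitem[Chazelle(1990)]{Cha90} B.~Chazelle. Lower bounds for orthogonal range searching: I. The reporting case. \emph{Journal of the ACM}, 37, 1990.
\bibitem[Cohn et~al.(1994)]{CAL94} D.~Cohn, L.~Atlas, and R.~Ladner. Improving generalization with active learning. \emph{Machine Learning}, 15, 1994.
\bibitem[Faure(1982)]{Fau82} H.~Faure. Discr\'epance de suites associ\'ees \`a un syst\`eme de num\'eration (en dimension $s$). \emph{Acta Arithmetica}, 41, 1982.
\bibitem[Forster et~al.(2003)]{FSSS03} J.~Forster, N.~Schmitt, H.~U. Simon, and T.~Suttorp. Estimating the optimal margins of embeddings in Euclidean half spaces. \emph{Machine Learning}, 51, 2003.
\bibitem[G\"artner and Welzl(2001)]{GW01} B.~G\"artner and E.~Welzl. A simple sampling lemma: analysis and applications in geometric optimization. \emph{Discrete \& Computational Geometry}, 25, 2001.
\bibitem[Hambardzumyan et~al.(2023)]{HHH23} L.~Hambardzumyan, H.~Hatami, and P.~Hatami. Dimension-free bounds and structural results in communication complexity. \emph{Israel Journal of Mathematics}, 253, 2023.
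\bibitem[Hanneke and Yang(2015)]{HY15} S.~Hanneke and L.~Yang. Minimax analysis of active learning. \emph{JMLR}, 16, 2015.
\bibitem[Hatami et~al.(2022)]{HHPTZ22} H.~Hatami, P.~Hatami, W.~Pires, R.~Tao, and R.~Zhao. Lower bound methods for sign-rank and their limitations. \emph{RANDOM}, 2022.
\bibitem[Heged\H{u}s(1995)]{Heg95} T.~Heged\H{u}s. Generalized teaching dimensions and the query complexity of learning. \emph{COLT}, 1995.
\bibitem[Kivinen(1995)]{Kiv95} J.~Kivinen. Learning reliably and with one-sided error. \emph{Mathematical Systems Theory}, 28, 1995.
\bibitem[Warren(1968)]{War68} H.~E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Transactions of the AMS}, 133, 1968.
\bibitem[Zhou et~al.(2026)]{ZRL26} J.~Zhou, H.~Rong, and C.~Lin. When membership queries match the cost of coding. arXiv:2612.49698.
\end{thebibliography}

\clearpage
\appendix
\section*{APPENDIX}

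\section{Proof of Lemma~\ref{lem:dich}}\label{app:dich}
Assume that (a) fails, and let $i_0$ be the common label of the entries of $Z$. Below, $e,f,g$ are independent uniform entries of $Z$, and we write $e=(x_e,h_e)$. In the first three steps we fix a label $i$, and write $e\to f$ if $h_e(x_f)=i$.

\subsubsection*{Step 1: the relation is almost transitive}
Fix $g,f$ with $g\not\to f$, and apply Lemma~\ref{lem:basic}(ii) to the point $x_f$ and the clustering $h_g$. All the entries $e$ with $g\to e\to f$ lie in one rectangle of smaller rank. Since (a) fails,
\begin{equation}\label{eq:fixed}
\Pr_e(g\to e\to f)<\zeta\qquad\text{whenever }g\not\to f.
\end{equation}
Averaging over $g$ and $f$ gives
\begin{equation}\label{eq:trans}
\Pr(g\to e\to f,\ g\not\to f)\le\zeta.
\end{equation}

\subsubsection*{Step 2: the relation is almost antisymmetric}
We show that
\begin{equation}\label{eq:anti}
\Pr(g\to e\to g)\le5\sqrt{c\zeta}.
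\end{equation}
If $i\ne i_0$, then $g\not\to g$, and this follows from \eqref{eq:fixed} with $f=g$.

Let $i=i_0$. Put $Z_g=\{e:g\to e\to g\}$ and $z_g=|Z_g|/|Z|$. Let $\theta_g$ be the fraction of pairs $(e,f)\in Z_g^2$ with $e\not\to f$. Every such pair satisfies $e\to g\to f$, so \eqref{eq:trans} gives $\E[z_g^2\theta_g]\le\zeta$.

Suppose that $\theta_g\le1/16c$. Draw $4c$ independent uniform entries of $Z_g$. Let $U'$ be the set of points of $U$ that get label $i$ from all their clusterings, and let $V'$ be the set of $h\in V$ that give label $i$ to all of $U'$. Then $U'\times V'$ is monochromatic.

Draw one more entry $e\in Z_g$. By a union bound, $\Pr(x_e\notin U')\le4c\,\theta_g\le\frac14$. If $h_e\notin V'$, then some point gets label $i$ from all the $4c+1$ drawn clusterings except $h_e$. At most $c$ of the draws can have such a point, since one point for each of them forms an $i$-sliced set. By symmetry, $\Pr(h_e\notin V')\le\frac c{4c+1}\le\frac14$.

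So some monochromatic rectangle contains at least half of $Z_g$, and therefore $z_g<2\zeta$. It follows that $z_g^2\le4\zeta^2+16c\,z_g^2\theta_g$ for every $g$. Hence $(\E z_g)^2\le\E z_g^2\le20c\zeta$, which proves \eqref{eq:anti}.

\subsubsection*{Step 3: few pairs go backwards}
Let $u_i(x)=\Pr_g(h_g(x)=i)$. Write $e\Rightarrow f$ if $e\to f$ and $u_i(x_f)\le u_i(x_e)$. For any such pair,
\[
\Pr_g(g\to f,\ g\not\to e)\le\Pr_g(g\to e,\ g\not\to f).
\]
Together with \eqref{eq:trans}, this gives $\Pr(e\Rightarrow f,\ g\to f,\ g\not\to e)\le\zeta$. The same holds with $e$ and $g$ exchanged. By the Cauchy--Schwarz inequality and \eqref{eq:anti},
\begin{equation}\label{eq:back}
\Pr(e\Rightarrow f)^2\le\Pr(e\Rightarrow f,\ g\Rightarrow f)\le\Pr(g\to e\to g)+2\zeta\le7\sqrt{c\zeta}=\beta^2.
\end{equation}

\subsubsection*{Step 4: the two positions often agree}
The entries of $Z$ with a given point form a monochromatic rectangle, so there are fewer than $\zeta|Z|\le|Z|/2K$ of them. For each label $i$, list the points that occur in $Z$ by nondecreasing $u_i$. Cut the list into consecutive groups, closing a group as soon as it carries at least $|Z|/2K$ entries. There are at most $2K$ groups, and each carries at most $|Z|/K$ entries. Let $a_i(x)$ be the index of the group of $x$. For $h\in V$ let
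\[
b_i(h)=\min\big\{j:\ \Pr_f\big(a_i(x_f)=j,\ h(x_f)=i\big)\ge\ve\big\},
\]
where the minimum of the empty set is $\infty$.

If $b_i(h_e)<a_i(x_e)$, then $\Pr_f(e\Rightarrow f)\ge\ve$ for the label $i$. By \eqref{eq:back}, the entries for which this happens for some $i$ form at most a fraction $k\beta/\ve=\frac14$ of $Z$.

Suppose next that $b_i(h_e)>a_i(x_e)$ for all $i$. Write $a=(a_1,\dots,a_k)$. Then
\[
\Pr_f\big(a(x_f)=a(x_e)\big)\le\sum_{i=1}^k\Pr_f\big(a_i(x_f)=a_i(x_e),\ h_e(x_f)=i\big)<k\ve.
\]
The map $a$ takes at most $(2K)^k$ values. So these entries form at most a fraction $(2K)^kk\ve=\frac14$ of $Z$.

Every remaining entry has $a_i(x_e)=b_i(h_e)$ for some $i$. Hence a single label $i$ works for at least $|Z|/2k$ entries. For that label, the rectangles $\{x:a_i(x)=j\}\times\{h:b_i(h)=j\}$ satisfy (b).\qed

\section{Proofs of Theorem~\ref{thm:cover} and Theorem~\ref{thm:all}}\label{app:cover}
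\textbf{Proof of Theorem~\ref{thm:cover}.}
Let $K=\lceil2k\cdot2^{\sqrt{\log n}}\rceil$ and $\alpha=\log(2k)/\log K<1$, and take $\zeta$ from Lemma~\ref{lem:dich}. We claim the following. If $Z$ is a nonempty set of equally labeled entries in a rectangle of rank at most $r$, then some independent monochromatic subrectangles contain at least $\zeta^r|Z|^{1-\alpha}$ entries of $Z$.

We use induction on $r+|Z|$, noting that $r\ge1$. Apply Lemma~\ref{lem:dich}. In case (a), a monochromatic subrectangle already contains at least $\zeta|Z|$ entries. A subrectangle of smaller rank gives, by induction, at least $\zeta^{r-1}(\zeta|Z|)^{1-\alpha}\ge\zeta^r|Z|^{1-\alpha}$ entries. In case (b), let $Z_1,Z_2,\dots$ be the nonempty intersections of $Z$ with the independent subrectangles, and apply induction inside each. The resulting rectangles are independent, and the number of entries they contain is at least
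\[
\zeta^r\sum_j|Z_j|^{1-\alpha}\ \ge\ \zeta^r\Big(\frac{|Z|}K\Big)^{-\alpha}\frac{|Z|}{2k}\ =\ \zeta^r|Z|^{1-\alpha}.
\]
This proves the claim.

The whole table has rank at most $kc$. By Lemma~\ref{lem:basic}(iii) it has $M\le(n+1)^{kc+1}$ entries. For each label, apply the claim repeatedly to the uncovered entries with that label. Each application covers at least a fraction $\zeta^{kc}M^{-\alpha}$ of them, and adds at most $1$ to the load. The final load is at most $k(\zeta^{-kc}M^\alpha\ln M+1)$. Both $1/\zeta$ and $M^\alpha$ are $2^{\scO(\sqrt{\log n})}$, which completes the proof.\qed

\medskip
\textbf{Proof of Theorem~\ref{thm:all}.}
Let $\F$ be the family of realized clusterings. By Lemma~\ref{lem:basic}(i) and Theorem~\ref{thm:cover}, it has a monochromatic cover with load $T=2^{\scO(\sqrt{\log n})}$. Use one coordinate per rectangle. Let $v_x$ be $T^{-1/2}$ times the indicator vector of the rectangles involving $x$. Let $w_{h,i}$ be $T^{-1/2}$ times the indicator vector of the rectangles with label $i$ involving $h$. These vectors have norm at most $1$. Moreover, $\langle v_x,w_{h,i}\rangle$ is at least $1/T$ if $h(x)=i$, and is $0$ otherwise.

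By the Johnson--Lindenstrauss lemma, some linear map into dimension $\scO(T^2\log(n+k|\F|))$ changes all inner products among these vectors by at most $1/4T$. Let $\psi(x)$ be the image of $v_x$. All images have norm at most $6/5$, and the image of $w_{h,i}$ separates the $i$-th cluster of $h$ from the other points with a gap of at least $1/2T$. So the two convex hulls are at distance at least $5/12T$, while $\psi(X)$ has diameter at most $12/5$. This gives SVM margin $1/6T$, and a small perturbation makes $\psi$ injective.\qed

\section{Proof of Theorem~\ref{thm:two}}\label{app:two}
If (ii) holds, then the margin algorithm of \citet{BCLP21}, run on $\psi(X)$, uses $\scO(\log n)$ queries. So $\Hyp$ is recoverable. We now prove the converse.

Say that a list of linear orders on $U$ \emph{serves} $U\times V$ if, for every entry $(x,h)$ with label $2$, one of the orders puts $x$ after all the points of $U$ to which $h$ gives label $1$. We show by induction that $m_r=4^rr!$ orders serve any rectangle of rank at most $r$. For $r=0$ the rectangle is empty, so let $r\ge1$.

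For $x,y\in U$, write $x\preceq y$ if every $h\in V$ with $h(y)=1$ has $h(x)=1$. This is a preorder. Let $I(y)$ be the set of points of $U$ incomparable with $y$. We use two ways of combining lists.
\begin{enumerate}[label=(O\arabic*),itemsep=1pt]
\item If a rectangle is a union of subrectangles, then their lists together serve it, once each order is extended by putting the missing points first.
\item Let $B_1,B_2,\dots$ be disjoint sets with $x\preceq y$ whenever $x\in B_s$, $y\in B_t$ and $s<t$. If each $B_t\times V$ is served by $\ell$ orders, then so is their union. Indeed, for each $j\le\ell$ concatenate the $j$-th orders. If $h(x)=2$ with $x\in B_s$, then $h$ gives label $1$ to no point of a later set.
\end{enumerate}

\subsubsection*{Step 1: $I(y)\times V$ is served by $r\,m_{r-1}$ orders}
Fix $i\in\{1,2\}$, and let $V_i=\{h\in V:h(y)=i\}$. Every $x\in I(y)$ gets label $i$ from some $g\in V\setminus V_i$. Take a minimal set $G_i\subseteq V\setminus V_i$ whose $i$-th clusters cover $I(y)$. By minimality, each $g\in G_i$ has a point that gets label $i$ from $g$ and label $3-i$ from the rest of $G_i$. Hence $|G_i|\le\sldim_{3-i}(U,V)$. This is where we use $k=2$.

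The rectangles $(I(y)\cap g^{-1}(i))\times V_i$, for $i\in\{1,2\}$ and $g\in G_i$, cover $I(y)\times V$. There are at most $r$ of them, and by Lemma~\ref{lem:basic}(ii) each has rank at most $r-1$. Now apply induction and (O1).

\subsubsection*{Step 2: splitting $U$ into four sequences}
List $U$ as $x_1,x_2,\dots$ by nonincreasing number of $h\in V$ that give label $1$. If $a<b$ and $x_a,x_b$ are comparable, then $x_a\preceq x_b$. If they are incomparable, then by transitivity every point between them lies in $I(x_a)\cup I(x_b)$.

Put $b_0=0$. Given $b_t<|U|$, let $b_{t+1}$ be the largest $b>b_t$ such that $x_b$ is incomparable with some $x_a$ with $a\le b_t$. If there is none, let $b_{t+1}=b_t+1$. Put $J_{t+1}=\{x_b:b_t<b\le b_{t+1}\}$. Each $J_t$ is a singleton or is contained in a set $I(x_a)\cup I(x_b)$. By Step 1, it splits into two sets $J_t',J_t''$, each served by $r\,m_{r-1}$ orders.

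By construction, $x\preceq y$ whenever $x\in J_s$, $y\in J_t$ and $t\ge s+2$. So (O2) applies to the sets $J'_t$ with $t$ odd, to those with $t$ even, and likewise to the sets $J_t''$. By (O1), $4r\,m_{r-1}=m_r$ orders serve $U\times V$.

\subsubsection*{Step 3: the feature map}
Let $\F$ be the family of realized $2$-clusterings. The table $X\times\F$ has rank at most $2c$, so it is served by $m=m_{2c}$ orders. Let $\psi_j(x)=(\gamma+2)^t$, where $t$ is the position of $x$ in the $j$-th order.

Let $C$ be a nonempty cluster. Since $\F$ is closed under exchanging the labels, we may assume that $C$ has label $1$. Put $s_j=\max_{x\in C}\psi_j(x)$, and use the norm $\|v\|=\max_j|v_j|/s_j$. Then $\conv\psi(C)\subseteq\prod_j[0,s_j]$, which has diameter $1$. Every $y\notin C$ has $\psi_j(y)\ge(\gamma+2)s_j$ for some $j$. So $\psi(y)$ is at distance at least $\gamma+1$ from $\conv\psi(C)$.\qed

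\section{Proof of Theorem~\ref{thm:four}}\label{app:four}
\subsubsection*{Step 1: points and boxes}
Let $d=\lfloor k/2\rfloor\ge2$. For a large integer $L$, let $\Delta=\binom{L+d-2}{d-1}\ge d$, and let $q\in[\Delta,2\Delta]$ be a prime. Consider the $n=q^L$ polynomials of degree less than $L$ over $\mathbb F_q$. Since $\log n=\Theta(L\log L)$, we have $\Delta=\Omega((\log n/\log\log n)^{d-1})$.

For each $j\in[d]$, expand the polynomials in powers of $z-j$, and sort them lexicographically by their coefficients, constant term first. Use the position in this order as the $j$-th coordinate. This gives a set $X_L\subset\R^d$. We translate these sets so that they are disjoint for different $L$.

There are $\Delta$ polynomials $Q=\prod_j(z-j)^{\ell_j}$ with $\ell_j\ge0$ and $\sum_j\ell_j=L-1$. Call each coset $P+\mathbb F_qQ$ a \emph{line}. These are affine lines in $\mathbb F_q^L$ with $\Delta$ distinct directions. So two lines share at most one point, there are $\Delta q^{L-1}\le n$ lines, and there are $n\Delta$ incidences.

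A polynomial $P'$ lies on $P+\mathbb F_qQ$ exactly when $Q$ divides $P'-P$. This means that, for each $j$, the first $\ell_j$ coefficients of $P$ and $P'$ in powers of $z-j$ agree, a condition that defines an interval of the $j$-th coordinate. Hence every line is the intersection of $X_L$ with a \emph{box}, that is, a product of intervals.

\subsubsection*{Step 2: choosing signs}
By a theorem of \citet{War68}, $M$ real polynomials of degree at most $2$ in $v\le M$ variables attain at most $(8eM/v)^v$ sign patterns in $\{+,-\}^M$.

Let $m_0=\lfloor\Delta/16\rfloor-1$. To each incidence $(x,\lambda)$ associate the polynomial $\langle w_\lambda,y_x\rangle+t_\lambda$, in the variables $w_\lambda,y_x\in\R^{m_0}$ and $t_\lambda\in\R$. We may take $M=n\Delta$ and $v=2n(m_0+1)$. Then $M/v\ge8$, so $8eM/v<2^{M/v}$, and some sign pattern is not attained. Fix one, and use it to split each line $\lambda$ into two sets $\lambda^+$ and $\lambda^-$. By this choice, no map of $X_L$ into dimension at most $m_0$ allows every $\lambda^+$ to be strictly separated from $\lambda^-$ by an affine function.

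\subsubsection*{Step 3: the concept class}
Let $\mathcal S$ consist of $\emptyset$ and of all the sets $\lambda^+,\lambda^-$, for all $L$. Two distinct members of $\mathcal S$ share at most one point. Let $\Hyp$ consist of the sets $B\cup S$, where $S\in\mathcal S$ and $B\subseteq\R^d$ is a box, possibly empty or unbounded.

Suppose that $Y$ is cosliced and $|Y|>6d$. For each $y\in Y$, take a concept $B_y\cup S_y$ that meets $Y$ in $Y\setminus\{y\}$. Since $y\notin B_y$, in one of the $2d$ coordinate directions $B_y$ misses every point that is at least as far as $y$. Four points of $Y$ share this direction; call them $y_1,\dots,y_4$, sorted along it. Then $S_{y_1}$ contains $y_2,y_3,y_4$, while $S_{y_2}$ contains $y_3,y_4$ but not $y_2$. These are distinct members of $\mathcal S$ with two common points, a contradiction. Hence $\cosl(\Hyp)\le6d\le3k$.

The complement of the box of a line $\lambda$ is a disjoint union of $2d$ boxes, according to the first coordinate that is out of range and the side on which it is. Add $\lambda^+$ to the first of these boxes and $\lambda^-$ to the second, and add an empty cluster if $k$ is odd. This gives a $k$-clustering of $X_L$ realized by $\Hyp$, whose first cluster contains $\lambda^+$ and avoids $\lambda^-$. By Step 2, linear separability of all these clusterings requires dimension at least $\lfloor\Delta/16\rfloor$. This proves (i).

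\subsubsection*{Step 4: from convex hull margin to linear separability}
We approximate a norm by a sum of even powers, a standard device; see \citet{Bar03}. Let $C$ be a nonempty cluster with convex hull margin $\gamma$ in a finite set $Y\subset\R^m$. Let $A$ be its affine hull, and let $\|\cdot\|$ be the norm on $A-A$ with unit ball $W=\conv C-\conv C$. Then $C$ has diameter at most $1$. The seminorm giving the margin is bounded on $W$ by the diameter of $C$ in that seminorm. Hence every $y\in(Y\setminus C)\cap A$ is at $\|\cdot\|$-distance $\delta>\gamma$ from $\conv C$.

Let $\eta=\frac{\gamma}{2(1+\gamma)}$, and let $\mathcal N$ be an $\eta$-net of the dual unit sphere with $|\mathcal N|\le(1+2/\eta)^m$. For $y$ as above, some functional of dual norm $1$ is at least $\delta$ on $y-C$, and all vectors in $y-C$ have norm at most $\delta+1$. So some $f\in\mathcal N$ is at least $\delta-\eta(\delta+1)\ge\gamma/2$ on $y-C$. Extend each $f\in\mathcal N$ linearly to $\R^m$, and put
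\[
R(x)=\sum_{f\in\mathcal N}\Big(f(x)-\max_Cf+1\Big)^{2p}.
\]
Then $R\le|\mathcal N|$ on $C$, and $R\ge(1+\gamma/2)^{2p}$ on $(Y\setminus C)\cap A$. For some $p=\scO(m)$ depending only on $m$ and $\gamma$, the second bound exceeds the first. Adding a large multiple of the squared Euclidean distance to $A$ takes care of the points of $Y$ outside $A$.

So each cluster is strictly separated from the other points by a polynomial of degree at most $2p$. Composing $\psi$ with the list of all monomials of that degree or less gives linear separability in dimension at most $2^{m+2p}=2^{\scO(m)}$. By (i), $m=\Omega(\log\Delta)=\Omega(\log\log n)$.\qed

\section{Proof of Theorem~\ref{thm:alg}}\label{app:alg}
For $h\in V\subseteq\F$ and a sequence $S$ of points, let $V[S,h]$ be the set of members of $V$ that agree with $h$ on $S$. A point is \emph{determined} by a set of clusterings if they all give it the same label. For every $h$ and every distribution $\nu$ on $X$,
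\begin{equation}\label{eq:sample}
\Pr_{S\sim\nu^j,\ x\sim\nu}\big(x\text{ is not determined by }V[S,h]\big)\le\frac{kc}{j+1}.
\end{equation}
Indeed, in this event $x$ is essential among the $j+1$ draws and occurs only once, so the bound follows from Lemma~\ref{lem:basic}(iii) and symmetry. This is the usual sampling argument \citep{GW01}.

For a partition $\scU$ of $X$, define the potential
\[
\Phi(\scU,V)=\sum_{U\in\scU}\prod_{i=1}^k\sldim_i(U,V).
\]
It does not increase when $V$ shrinks. If $|V|\ge2$ then $\Phi(\scU,V)\ge1$, since a point that is not determined forms an $i$-sliced set for every $i$.

\begin{lemma}\label{lem:halve}
Let $\mu$ be a distribution on $V$. Suppose that each $x\in X$ has a label $\ell(x)$ with $\Pr_{h\sim\mu}(h(x)\ne\ell(x))\le1/16k$. Let $\scU'$ be obtained by splitting each part of $\scU$ according to $\ell$, and let $q=16k^2c$. Then some distribution $\nu$ on $X$ satisfies
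\[
\E_{S\sim\nu^q,\ h\sim\mu}\,\Phi(\scU',V[S,h])\le\tfrac12\Phi(\scU,V).
\]
\end{lemma}
\begin{proof}
For $A\in\scU'$, let $i_A$ be the value of $\ell$ on $A$. Put $r_A=\sldim_{i_A}(A,V)$ and $w_A=\prod_{i\ne i_A}\sldim_i(A,V)$. Then $\sum_Aw_Ar_A\le k\,\Phi(\scU,V)$. For each $(S,h)$, fix a largest set $Y_A(S,h)\subseteq A$ that is $i_A$-sliced by $V[S,h]$. For $x\in A$ let
\[
f_\nu(x)=w_A\,\Pr_{S\sim\nu^q,\ h\sim\mu}\big(x\in Y_A(S,h)\big),\qquad F_\nu=\sum_{x\in X}f_\nu(x).
\]
The expectation in the lemma is at most $F_\nu$, so we are done if $F_\nu=0$ for some $\nu$. Otherwise $\nu\mapsto f_\nu/F_\nu$ is a continuous map of the simplex to itself. By Brouwer's theorem it has a fixed point $\nu$, which we now use.

Let $\pi(x)$ be the probability that some member of $V[S,h]$ gives $x$ a label other than $\ell(x)$. This requires that $h(x)\ne\ell(x)$ or that $x$ is not determined. So \eqref{eq:sample} gives $\E_{x\sim\nu}\pi(x)\le1/8k$.

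Take $t=4k$ independent copies $(S_j,h_j)$. Say that copy $j$ \emph{keeps} a point $x\in Y_A(S_j,h_j)$ if, for all $j'\ne j$, every member of $V[S_{j'},h_{j'}]$ gives $x$ label $i_A$. The witness of $x$ in copy $j$ gives it another label, so no point is kept twice. That witness gives label $i_A$ to all the other kept points of $A$, in every copy. Hence the kept points of $A$ form a set that is $i_A$-sliced by $V$. Taking expectations,
\[
t\sum_{x\in A}\Pr\big(x\in Y_A(S,h)\big)\,(1-\pi(x))^{t-1}\le r_A.
\]
Multiply by $w_A$, sum over $A$, and use $f_\nu=F_\nu\,\nu$. This gives
\[
k\,\Phi(\scU,V)\ \ge\ t\,F_\nu\,\E_{x\sim\nu}\big[1-t\pi(x)\big]\ \ge\ 2k\,F_\nu.\qedhere
\]
\end{proof}

\textbf{Upper bound.}
There are finitely many correct deterministic algorithms that never repeat a query. By the minimax theorem and continuity, it suffices to bound the expected number of queries when $h$ is drawn from a known prior of full support.

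The algorithm maintains the set $V$ of clusterings consistent with the answers, the posterior $\mu$, and a partition $\scU$, initially $\{X\}$. While $|V|\ge2$, it does one of the following.
\begin{enumerate}[nosep]
\item If some point has no label of posterior probability at least $1-1/16k$, it queries that point.
\item Otherwise it draws $S$ as in Lemma~\ref{lem:halve} and replaces $\scU$ with $\scU'$. It then scans $S$ and queries each point that is not yet determined, as in \citet{CAL94}.
\end{enumerate}
In a step of the first kind, the answer has conditional entropy at least that of a coin with bias $1/16k$, which is $\Omega(\frac{\log k}k)$. The answers carry at most $\log_2N$ bits about $h$ in total. So the expected number of these steps is $\scO(\frac k{\log k}\log N)$.

The potential starts at a value of at most $c^k$, and each step of the second kind at least halves it in conditional expectation. So more than $t$ such steps occur with probability at most $c^k2^{-t}$, and their expected number is $\scO(k\log2c)$. By \eqref{eq:sample}, each has conditional expected cost at most $\sum_{j=1}^q\min(1,kc/j)=\scO(kc\log k)$. This proves the upper bound.

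\medskip
\textbf{Lower bounds.}
Take a rooted tree of depth $L$ in which every node at depth $j-1$ has $D_j$ children, and label its edges with elements of $[k-1]$. Let $X$ be the set of leaves. Each leaf $w$ defines a clustering $h_w$. We set $h_w(w)=k$. For $x\ne w$, we let $h_w(x)$ be the label of the first edge on the path to $x$ that is not on the path to $w$.

Let $w$ be uniform. Fix the coins of the algorithm and the ancestor $u$ of $w$ at depth $j-1$. Until the algorithm queries below the correct child of $u$, the answers do not depend on which child that is. So it tries the children in a fixed order, and it cannot stop while two of them remain possible. Hence in expectation at least $(D_j-1)/2$ queries leave the path to $w$ at $u$. Summing over $j$, the expected number of queries is at least $\sum_j(D_j-1)/2$.

For the first bound, give every internal node one child for each label in $[k-1]$. Then $N=(k-1)^L$, and the bound is $(k-2)L/2=\Omega(\frac k{\log k}\log N)$. For $i<k$, consider the two lexicographic orders in which $i$ is the first letter and the other letters are increasing or decreasing. The cluster $h_w^{-1}(i)$ consists of the leaves that precede $w$ in both. Each point of an $i$-sliced set must come last within that set in one of the two orders, so the set has at most two points. The same bound holds for label $k$, whose clusters are singletons.

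For the second bound, let $L=k-1$, and give every node $c$ children for each label in $[k-1]$ that is not yet used on its path. Then $D_j=(k-j)c$ and $N\le(kc)^k$, and the bound is $\Omega(k^2c)$. It remains to check the slicing dimension for $i<k$.

The path to each leaf $x$ has exactly one edge $(u_x,v_x)$ with label $i$, and $h_w(x)=i$ if and only if $w$ is below $u_x$ but not below $v_x$. Let $Y$ be $i$-sliced with $|Y|\ge3$. Any two of the nodes $u_x$, $x\in Y$, have a common descendant, so they all lie on one path from the root. Let $u_y$ be the deepest. For $x\ne y$, the witness of $x$ lies below $u_y$, hence below $u_x$, hence below $v_x$. If $u_x\ne u_y$, the path to $y$ would then have two edges with label $i$. So all the $u_x$ coincide. The nodes $v_x$ are distinct, since the witnesses tell the points of $Y$ apart. Therefore $|Y|\le c$.\qed

\end{document}
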